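\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}
\usepackage{mathptmx}
\usepackage{microtype}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\opnorm}[1]{\left\| #1 \right\|_{\rm op}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\Exp}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Worst-Case Norm of a Randomly Sampled Irreducible Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to an additive $O(1/\sqrt t)$, the largest possible expected operator norm of the average, over $t$ uniformly random elements of a finite group, of a nontrivial irreducible representation of dimension at most $d$. For $d \ge 2$ it is $2\sqrt{p(1-p)}$, where $p$ has binary entropy $\min\{1,(\log_2\log_2 d)/t\}$ bits. The groups $S_3^n$ attain this value up to the same error, and for these groups we find, to within an additive constant, the number of elements at which the norm drops below $1$. This sharpens the Moore--Russell counterexample to a conjecture of Wigderson and shows that the sharpened form is asymptotically optimal.
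\end{abstract}

\section{Introduction}

In some finite groups, notably $\mathsf{SL}_2(\F_p)$~\cite{BG08}, a bounded number of random elements generates an expander. In an arbitrary group $O(\log|G|)$ random elements do so, by the theorem of Alon and Roichman~\cite{AR94}. For a single nontrivial irreducible representation $\rho$, the corresponding quantity is
\begin{equation}
\label{eq:mu}
\mu_t(\rho) = \Exp_{g_1,\ldots,g_t} \opnorm{\frac1t \sum_{i=1}^t \rho(g_i)} ,
\end{equation}
where the $g_i$ are independent and uniform in $G$. The matrix Chernoff argument of~\cite{LR04,LS04} gives $\mu_t(\rho) = O(\sqrt{\log(2d)/t})$ in dimension $d$. The inequalities of Brailovskaya and van Handel~\cite{BvH24} improve this to $O(1/\sqrt t)$ once $t$ exceeds a suitable power of $\log d$. Neither bound says anything when $t = o(\log d)$.

Wigderson conjectured that some fixed $t$ keeps $\mu_t(\rho)$ uniformly away from $1$. Moore and Russell~\cite{MR10} refuted this. If $K$ is a fixed nonabelian group with trivial center and $\rho$ is a Plancherel-random representation of $K^n$, then the norm in~\eqref{eq:mu} equals $1$ with high probability as long as $|K|^t$ is a small multiple of $\sqrt n$. Lovett, Moore and Russell~\cite{LMR15} allow $|K|^t$ to be of order $n/\log n$ when $\rho$ is a tensor power of a faithful irreducible representation. Zhao~\cite{Z17} showed that for the affine groups even the best choice of $o(\log\log|G|)$ elements leaves norm $1-o(1)$. The gap between $\log\log|G|$ and $\log|G|$ is posed as a problem in~\cite{LMR15}, and Zhao conjectured that the smaller order is correct.

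We compute the worst case of~\eqref{eq:mu}, including the leading constant. Let $h(p) = -p\ln p-(1-p)\ln(1-p)$, and for $y \ge 0$ put
\[
\Psi(y) = \max\left\{ 2\sqrt{p(1-p)} \;:\; 0 \le p \le 1/2,\ h(p) \le y \right\}.
\]
Let $M(d,t)$ be the supremum of $\mu_t(\rho)$ over all finite groups and all their nontrivial irreducible representations of dimension at most $d$. We prove that, uniformly in $d\ge2$ and $t \ge 1$,
\begin{equation}
\label{eq:formula}
M(d,t) = \Psi\left(\frac{\ln\log_2 d}{t}\right) + O\left(\frac1{\sqrt t}\right).
\end{equation}
The lower bound comes from the groups $S_3^n$. The precise statement, which also locates the threshold for norm exactly $1$ in those groups, is Theorem~\ref{thm:main} in Section~\ref{sec:main}.

The function $\Psi$ is familiar from coding theory. To leading order, $t\Psi(y)$ is the top eigenvalue of a Hamming ball with $e^{ty}$ vertices in the $t$-cube, and no subset of that size does asymptotically better; see Friedman and Tillich~\cite{FT05} and Samorodnitsky~\cite{S08}. For the lower bound we find, inside a representation of $S_3^n$, a Hamming ball with nearly $\log d$ vertices on which $g_i$ flips the $i$th bit. For the upper bound we show that every irreducible representation obeys the same eigenvalue bound as such a ball.

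The upper bound tracks the fraction of eigenvalues of a partial sum that exceed a given level. Assign the cost $\ln(1/\delta)$ to a subspace occupying a fraction $\delta$ of the dimensions. By Schur orthogonality, used as a mixing statement as in Gowers~\cite{G08}, a new random element couples two subspaces only along a subspace whose cost is roughly the sum of their costs. Costs therefore add as the numbers of vertices do when two subsets of a cube are joined along a new coordinate, and no nonzero subspace costs more than the logarithm of the dimension. The work lies in making this comparison without losing a constant factor, although the subspaces involved do not commute.

\paragraph{Notation; isotropic matrices}
Representations are unitary. For $D\times D$ matrices we write $\tau = \tr/D$, we order Hermitian matrices in the semidefinite order, and we identify scalars with multiples of the identity. For Hermitian $A$, let $N(A,\lambda)$ be the fraction of eigenvalues of $A$ strictly greater than $\lambda$. By the min-max principle, $A \le A'$ implies $N(A,\lambda) \le N(A',\lambda)$.

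We call a random Hermitian $D \times D$ matrix $X$, with $D\ge2$, \emph{isotropic} if
\[
\opnorm{X} \le 1, \qquad \Exp X = 0, \qquad \Exp |\inner{x}{Xy}|^2 \le 2/D \quad\text{for all unit vectors } x,y.
\]
Summing over orthonormal bases shows that fixed orthogonal projections $P,Q$ then satisfy
\begin{equation}
\label{eq:overlap}
\Exp \tau(PXQX) \le 2\,\tau(P)\,\tau(Q).
\end{equation}
If $\rho$ is a nontrivial irreducible representation of dimension $d$ and $g$ is uniform, then
\begin{equation}
\label{eq:dilation}
X = \begin{pmatrix} 0 & \rho(g) \\ \rho(g)^* & 0 \end{pmatrix}
\end{equation}
is isotropic with $D = 2d$. Indeed, $\Exp\rho(g)=0$, and by Schur orthogonality $\inner{x}{Xy}$ has $L^2$ norm at most $(\|x_1\|\|y_2\| + \|x_2\|\|y_1\|)/\sqrt d \le 1/\sqrt d$, where $x=(x_1,x_2)$ and $y=(y_1,y_2)$. A sum of $t$ such matrices has the same norm as $\sum_i\rho(g_i)$.

\section{The upper tail of the spectrum}

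In this section $X_1,\ldots,X_t$ are independent copies of an arbitrary isotropic matrix $X$, and $S_i = X_1+\cdots+X_i$. Let $\ev(\lambda,B)$ denote the event that
\[
N(S_i,\lambda) \le e^{-B} \qquad \text{for all } 0 \le i \le t.
\]
We first obtain this event for a small $B$ from moments, and then show how much $\lambda$ must grow in order to increase $B$.

\paragraph{Two deterministic facts}
The first concerns $\Psi$. Note that $\Psi(0)=0$, that $\Psi(y)=1$ for $y \ge \ln 2$, and that $\Psi(h(p)) = 2\sqrt{p(1-p)}$ for all $p \in [0,1]$.

\begin{lemma}
\label{lem:psi}
\begin{enumerate}
\item[(a)] $\Psi$ is nondecreasing, concave and subadditive, and $\Psi' \ge 1$ on $(0,\ln 2)$.
\item[(b)] $\Psi((\ln t)/t) \le 3/\sqrt t$ for all $t \ge 1$.
\item[(c)] Suppose that $a \ge 0$, $b>0$, and $\Psi(z) \le a+bz$ for all $z \ge 0$. Then for all real $s$,
\[
\bigl(a + b\ln(1+e^{s})\bigr)\bigl(a + b\ln(1+e^{-s})\bigr) \ge 1.
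\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $p = (1-\tanh s)/2$ with $s>0$ we have $h'(p) = 2s$ and $\frac{d}{dp}2\sqrt{p(1-p)} = 2\sinh s$. Thus $\Psi'(h(p)) = (\sinh s)/s$, which is at least $1$ and decreases as $h(p)$ increases. So $\Psi$ is concave, and subadditivity follows from $\Psi(0)=0$.

(b) This is trivial for $t<4$. For $t\ge4$ we have $h(2/t) \ge (2/t)\ln(t/2) \ge (\ln t)/t$, so the left side is at most $2\sqrt{2/t}$.

(c) Call the two factors $w$ and $w'$, and put $q = 1/(1+e^s)$. Then $w = a - b\ln q$ and $w' = a - b\ln(1-q)$. Since relative entropy is nonnegative, every $p \in [0,1]$ satisfies
\[
pw + (1-p)w' \ge a + b\,h(p) \ge 2\sqrt{p(1-p)}.
\]
Taking $p = w'/(w+w')$ gives $ww' \ge \sqrt{ww'}$.
\end{proof}

The second fact is an instance of the standard averaging argument for Schur multipliers. It lets us use the scalar inequality in (c) for matrices.

\begin{lemma}
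\label{lem:dominate}
Let $W = \sum_j w_j E_j$, where $w_j>0$ and the $E_j$ are orthogonal projections summing to the identity. Let $Y$ be Hermitian, and suppose that $E_jYE_k = 0$ whenever $w_jw_k<1$. Then $Y \le \opnorm{Y} W$.
\end{lemma}

\begin{proof}
For $s \ge 0$ we have $e^{-s} = \int_\R e^{-\mathrm{i}\theta s}\,\frac{d\theta}{\pi(1+\theta^2)}$. Applying this to each nonzero block, with $s = \frac12\ln(w_jw_k)$, gives
\[
W^{-1/2}\,Y\,W^{-1/2} = \int_\R W^{-\mathrm{i}\theta/2}\,Y\,W^{-\mathrm{i}\theta/2}\,\frac{d\theta}{\pi(1+\theta^2)}.
\]
The right side is an average of matrices of norm $\opnorm{Y}$.
\end{proof}

\paragraph{Low moments}
The next estimate is a crude case of the moment universality in~\cite{BvH24}, and has a short direct proof.

\begin{lemma}
\label{lem:moments}
If $q$ is even and $2 \le q \le \min(2D, 4t^{1/12})$, then $\Exp\tau(S_i^q) \le 2(36\sqrt t)^q$ for all $i \le t$.
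\end{lemma}

\begin{proof}
Let $\Gamma$ be the centered Gaussian Hermitian matrix with the same covariance as $X$. The unit sphere of $\C^D$ has a $1/4$-net of at most $9^{2D}$ points, and $\opnorm{\Gamma} \le 2\max_x|\inner{x}{\Gamma x}|$ over this net. Each $\inner{x}{\Gamma x}$ is a real Gaussian of variance at most $2/D$, so its $2D$th moment is at most $(2D)^D(2/D)^D = 2^{2D}$. Hence $\Exp\opnorm{\Gamma}^{2D} \le 36^{2D}$, and so $\Exp\opnorm{\Gamma}^j \le 36^j$ for $0\le j \le 2D$.

Expanding the power gives
\[
\Exp\tau(S_i^q) = \sum_\pi i(i-1)\cdots(i-|\pi|+1)\,\nu(\pi),
\]
where $\pi$ ranges over partitions of $\{1,\ldots,q\}$ and $\nu(\pi)$ is the expected normalized trace of the product that uses an independent copy of $X$ for each block. Partitions with a singleton contribute zero.

Fix the blocks of size at least $3$, and suppose that they cover $k$ positions. There are at most $q^{2k}$ ways to do this. The other positions are matched in pairs. The coefficient of $\nu(\pi)$ does not depend on the matching, and it lies between $0$ and $t^{k/3+(q-k)/2}$. By Wick's formula, the sum of $\nu(\pi)$ over the matchings is the expected normalized trace of the product with a single independent $\Gamma$ in all $q-k$ of those positions. This has absolute value at most $36^{q-k}$. Therefore
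\[
\Exp\tau(S_i^q) \le (36\sqrt t)^q \sum_{k\ge0}\left(\frac{q^2}{36\,t^{1/6}}\right)^k \le 2(36\sqrt t)^q. \qedhere
\]
\end{proof}

\paragraph{Amplification}
This is the central step. Multiplying the cost $B$ by $e^y$ moves the level $\lambda$ by about $t\Psi(y/t)$.

\begin{lemma}
\label{lem:amplify}
Let $t \ge 25$, $\lambda \ge 0$, $B \ge 38\ln t$ and $y>0$, and put
\[
\lambda' = \lambda + 3\sqrt t + \left(1+\frac{38\ln t}{B}\right) t\,\Psi(y/t), \qquad B' = Be^y-\ln t.
\]
Then $\Pr[\ev(\lambda',B')] \ge \Pr[\ev(\lambda,B)] - 1/t$.
\end{lemma}

\begin{proof}
If $y/t \ge \ln 2$, then $\lambda' \ge t$ and $\ev(\lambda',B')$ always holds. Otherwise let $a_0+bz$ be the tangent to $\Psi(z)$ at $z=y/t$, so that $a_0 \ge 0$ and $b>0$. Set
\[
a = a_0+\frac1{\sqrt t}, \qquad \eta = \frac{19\ln t}{B} \le \frac12, \qquad \kappa = 1+\frac1t, \qquad \beta = \frac{\kappa b}{1-\eta},
\]
and define
\[
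f(s) = Be^{s/\beta}, \qquad \phi(s) = a+b\ln(1+e^{s/\beta}), \qquad T_i = S_i - \lambda - \sqrt t - i\left(\kappa a+\frac2t\right).
\]
The function $\phi$ is increasing, and $\phi(s)\phi(-s)\ge1$ by Lemma~\ref{lem:psi}(c).

Let $U = \{j/t : 0 \le j < t^2\}$. At step $i$, where $1 \le i \le t$, consider the following spectral projections of $T_{i-1}$, with the dependence on $i$ suppressed:
\[
P_* \text{ for } (-\infty,-\sqrt t\,], \qquad P_0 \text{ for } (-\sqrt t,1/t], \qquad P_u \text{ for } (u,u+1/t] \quad (u \in U,\ u>0).
\]
They sum to the identity, since $T_{i-1} \le t$, and
\begin{equation}
\label{eq:round}
T_{i-1} \le -\sqrt t\,P_* + \sum_{u\in U} uP_u + \frac1t.
\end{equation}
They are independent of $X_i$. By~\eqref{eq:overlap}, Markov's inequality and a union bound over $t^5$ triples $(i,u,v)$, with probability at least $1-1/t$ we have
\begin{equation}
\label{eq:good}
\tau(P_uX_iP_vX_i) \le 2t^6\,\tau(P_u)\,\tau(P_v) \qquad\text{for all } i \le t \text{ and } u,v\in U.
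\end{equation}
Assume that~\eqref{eq:good} and $\ev(\lambda,B)$ both hold. The rest of the argument is deterministic. We prove by induction on $i$ that
\begin{equation}
\label{eq:induction}
N(T_i,s) \le i\,e^{-f(s)} \qquad\text{for all } s \ge 0.
\end{equation}
This holds for $i=0$ because $T_0<0$. Suppose that it holds for $i-1$. Then $\tau(P_u) \le te^{-f(u)}$ for all $u \in U$. For $u>0$ this is the induction hypothesis, and for $u=0$ it follows from $\tau(P_0) \le N(S_{i-1},\lambda) \le e^{-B}$.

\emph{Step 1: the blocks of $X_i$ nearly have low rank.}
For $u,v\in U$, obtain $Y_{uv}$ from $P_uX_iP_v$ by discarding all singular values that are at most $t^{-3}$. Then $Y_{vu}=Y_{uv}^*$. The squared Frobenius norm of $P_uX_iP_v$ is $D\,\tau(P_uX_iP_vX_i)$, so~\eqref{eq:good} gives
\begin{equation}
\label{eq:rank}
\frac{\rank Y_{uv}}{D} \le 2t^{14}e^{-f(u)-f(v)}.
\end{equation}
The discarded part $Z = \sum_{u,v\in U}(P_uX_iP_v-Y_{uv})$ is a Hermitian $t^2\times t^2$ block matrix whose blocks have norm at most $t^{-3}$. Hence $\opnorm{Z} \le 1/t$. The matrix $Y = X_i-Z$ satisfies $\opnorm{Y}\le\kappa$ and $P_uYP_v=Y_{uv}$.

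\emph{Step 2: a majorant for $X_i$ that commutes with the $P_u$.}
Let $V_{uv}$ be the sum of the ranges of $Y_{uv'}$ over $v'\in U$ with $v' \ge v$, and let $V_{ut}=0$. These subspaces of the range of $P_u$ decrease with $v$. Let $E_{uv}$ project onto the orthogonal complement of $V_{u,v+1/t}$ in $V_{uv}$, and let $E_{u*} = P_u-\sum_{v\in U}E_{uv}$. By construction,
\begin{equation}
\label{eq:flag}
\rank E_{uv} \le \rank Y_{uv}, \qquad E_{uv}YP_{v'} = 0 \ \ (v'>v), \qquad E_{u*}YP_{v'}=0 \ \ (v'\in U).
\end{equation}
We apply Lemma~\ref{lem:dominate} to
\[
W = \sqrt t\,P_* + a\sum_{u\in U}E_{u*} + \sum_{u,v\in U}\phi(v-u)E_{uv}.
\]
All weights are at least $1/\sqrt t$, so every pair of weights involving $P_*$ has product at least $1$. Every other block of $Y$ involving some $E_{u*}$ vanishes, by~\eqref{eq:flag} and its adjoint. Finally, if $E_{uv}YE_{u'v'} \ne 0$, then $v \ge u'$ and $v' \ge u$ for the same reason, and so
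\[
\phi(v-u)\,\phi(v'-u') \ge \phi(u'-u)\,\phi(u-u') \ge 1.
\]
Thus $Y \le \kappa W$, and $X_i \le \kappa W+1/t$.

\emph{Step 3: counting eigenvalues.}
Combining this with~\eqref{eq:round} gives
\[
T_i \le -\sqrt t\,P_* + \sum_{u\in U} uP_u + \kappa(W-a).
\]
The right side acts as a scalar on the range of each of our projections. For $P_*$ the scalar is $1/\sqrt t-\kappa a \le 0$. For $E_{u*}$ it is $u$. For $E_{uv}$ it is
\[
\ell(u,v) = u+(1-\eta)\beta\ln\bigl(1+e^{(v-u)/\beta}\bigr).
\]
By Bernoulli's inequality and $f(v) \ge B$,
\[
f(\ell(u,v)) = f(u)\left(1+\frac{f(v)}{f(u)}\right)^{1-\eta} \le f(u)+(1-\eta)f(v) \le f(u)+f(v)-19\ln t.
\]
Together with~\eqref{eq:rank} and~\eqref{eq:flag}, this gives $\tau(E_{uv}) \le 2t^{-5}e^{-f(\ell(u,v))}$. There are $t^4$ pairs $(u,v)$, so for $s\ge0$,
\[
N(T_i,s) \le \sum_{u>s}\tau(P_u) + \sum_{\ell(u,v)>s}\tau(E_{uv}) \le N(T_{i-1},s) + \frac2t\,e^{-f(s)}.
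\]
This proves~\eqref{eq:induction}.

Now take $s=\beta y$ in~\eqref{eq:induction}. For every $i \le t$, at most a fraction $te^{-Be^y} = e^{-B'}$ of the eigenvalues of $S_i$ exceed $\lambda+\sqrt t+\kappa at+2+\beta y$. Since $a_0t+by = t\Psi(y/t)$, this level is at most
\[
\lambda+2\sqrt t+3+\frac{(t+1)\Psi(y/t)}{1-\eta} \le \lambda+2\sqrt t+5+(1+2\eta)\,t\,\Psi(y/t) \le \lambda'. \qedhere
\]
\end{proof}

\paragraph{The norm}
We apply Lemma~\ref{lem:amplify} twice. The first application makes $B$ so large that the factor $1+38(\ln t)/B$ is harmless in the second.

\begin{proposition}
\label{prop:upper}
There is an absolute constant $C$ such that, for every real $m \ge 1$ with $D \le 2^{m+1}$,
\[
\Exp\opnorm{S_t} \le t\,\Psi\left(\frac{\ln m}{t}\right)+C\sqrt t.
\]
\end{proposition}

\begin{proof}
Put $B=t^{1/12}$. Since $\opnorm{S_t}\le t$, we may enlarge $C$ and assume that $t\ge25$ and $B \ge 38\ln t$. If $\ln D \le B$, then Lemma~\ref{lem:moments} with $q=2\lceil\ln D\rceil$ gives $\Exp\opnorm{S_t} \le (2D)^{1/q}\,36\sqrt t \le 100\sqrt t$.

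Suppose that $\ln D>B$, which implies $m>1$. Lemma~\ref{lem:moments} with $q=2\lceil B\rceil$ gives $\Exp N(S_i,100\sqrt t) \le 2e^{-2B}$. By Markov's inequality and a union bound,
\[
\Pr[\ev(100\sqrt t,B)] \ge 1-2te^{-B} \ge 1-1/t.
\]
Lemma~\ref{lem:amplify} with $y=\ln t$, together with Lemma~\ref{lem:psi}(b), gives $\Pr[\ev(109\sqrt t,t)] \ge 1-2/t$. A second application, with $y=\ln m$, gives
\[
\Pr\Bigl[\ev\bigl(t\Psi((\ln m)/t)+113\sqrt t,\ tm-\ln t\bigr)\Bigr] \ge 1-3/t.
\]
As $tm-\ln t>\ln D$, on this event $S_t$ has no eigenvalue above $t\Psi((\ln m)/t)+113\sqrt t$. The same argument applies to $-X$. The two exceptional events contribute at most $6$ to the expected norm.
\end{proof}

\section{The groups $S_3^n$ and the main theorem}
\label{sec:main}

We turn to the groups that attain this bound. Every irreducible representation of $S_3^n$ has dimension $2^m$ for some $m \le n$, and every such $m$ occurs.

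\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $t\ge1$ and $m \ge 1$.
\begin{enumerate}
\item[(a)] Every nontrivial irreducible representation $\rho$ of a finite group, of dimension at most $2^m$, satisfies
\[
\mu_t(\rho) \le \Psi\left(\frac{\ln m}{t}\right)+\frac{C}{\sqrt t}.
\]
\item[(b)] Every irreducible representation $\rho$ of $S_3^n$ of dimension $2^m$ satisfies
\[
\mu_t(\rho) \ge \Psi\left(\frac{\ln m}{t}\right)-\frac{13}{\sqrt t}.
\]
\item[(c)] For $\rho$ as in (b), the probability that $\rho(g_1),\ldots,\rho(g_t)$ have a common nonzero fixed vector is at least $1-3e^{-m/(6\cdot2^t)}$ if $m \ge 12\,t\,2^t$, and at most $6(e/3)^t$ if $m \le t\,2^t$.
\end{enumerate}
\end{theorem}

Formula~\eqref{eq:formula} follows from (a) with $m=\log_2d$ and (b) with $m=\lfloor\log_2d\rfloor$. By Lemma~\ref{lem:psi}, the rounding changes $\Psi$ by at most $\Psi((\ln2)/t)\le3/\sqrt t$. The norm is concentrated on the same scale as the error term: by the bounded differences inequality, it differs from $\mu_t(\rho)$ by more than $s/\sqrt t$ with probability at most $2e^{-s^2/2}$.

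The average in~\eqref{eq:mu} has norm $1$ exactly when the $t-1$ independent uniform elements $g_1^{-1}g_i$, $i \ge 2$, fix a common unit vector. So (c) shows that, with probability tending to $1$ as $m\to\infty$, the norm leaves $1$ at
\[
t = \log_2m-\log_2\log_2m+O(1).
\]
For a Plancherel-random representation of $S_3^n$, the number $m$ is binomial with mean $2n/3$, and we may replace $m$ by $n$ here. The ranges obtained for these groups in~\cite{MR10} and~\cite{LMR15} end near $\frac12\log_6n$ and $\log_6n$ respectively, so the gain is a factor of about $5.2$ or $2.6$. By (a), no group and no representation of the same dimension can gain a further constant factor.

\begin{corollary}
\label{cor:samples}
Fix $0<\eps<1$ and let $p=(1-\sqrt{1-\eps^2})/2$. As $d\to\infty$, the least $t$ with $M(d,t)\le\eps$ is
\[
\frac{\ln\ln d}{h(p)}+O_\eps\bigl(\sqrt{\ln\ln d}\,\bigr).
\]
\end{corollary}

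\begin{proof}
An average of $t+1$ terms is the mean of its averages over $t$ terms, so $M(d,t)$ is nonincreasing in $t$. Let $L=\ln\log_2d$. We have $\Psi(h(p))=\eps$, and $\Psi'\ge1$ near $h(p)$. Moving $t$ from $L/h(p)$ by $c\sqrt L$ in either direction therefore moves $\Psi(L/t)$ from $\eps$ by at least $(1-o(1))\,c\,h(p)^2/\sqrt L$. For a large constant $c=c(\eps)$ this exceeds the error term in~\eqref{eq:formula}.
\end{proof}

The coefficient $1/h(p)$ tends to $1/\ln2$ as $\eps\to1$, and is asymptotic to $2/(\eps^2\ln(1/\eps))$ as $\eps\to0$. In particular, the corollary contains the order of magnitude conjectured by Zhao~\cite[Conjecture 3]{Z17}, with random elements. At the other end of the range, (a) and Lemma~\ref{lem:psi} give $M(d,t)=O_\delta(1/\sqrt t)$ whenever $t\ge(\log_2d)^\delta$ for a fixed $\delta>0$. We do not determine the coefficient of $1/\sqrt t$ in that range. Note also that (b) and (c) concern only $K=S_3$, whereas~\cite{MR10} treats every $K$ with trivial center.

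The proofs of (b) and (c) use explicit coordinates. Identify $S_3$ with the maps $s\mapsto a(s+v)$ of $\F_3$, where $a=\pm1$ and $v\in\F_3$. Its two-dimensional representation $\sigma$ acts on a basis $e_1,e_{-1}$ by $e_x\mapsto\omega^{vx}e_{ax}$, where $\omega=e^{2\pi\mathrm{i}/3}$. After permuting coordinates, $\rho=\sigma^{\otimes m}\otimes\chi$, where $\chi$ is a $\pm1$-valued character of $S_3^{n-m}$. Let $(v_{ij},a_{ij})$ be the $j$th coordinate of $g_i$, for $j\le m$, and let $\chi_i$ be the value of $\chi$ on the remaining coordinates. Then
\begin{equation}
\label{eq:action}
\rho(g_i)\,e_x=\chi_i\,\omega^{v_i\cdot x}\,e_{a_ix} \qquad\text{for } x\in\{\pm1\}^m,
\end{equation}
where $v_i=(v_{ij})_j$, $a_i=(a_{ij})_j$, and sign vectors are multiplied coordinatewise.

For $z\in\{0,1\}^t$, let $|z|$ be its Hamming weight and let $z^{(i)}$ be $z$ with its $i$th bit flipped. Write $a^z=\prod_ia_i^{z_i}$ and $\chi^z=\prod_i\chi_i^{z_i}$, and likewise $\alpha^z$ for $\alpha\in\{\pm1\}^t$. The $j$th coordinate of $a^z$ is $\alpha_j^z$, where $\alpha_j=(a_{1j},\ldots,a_{tj})$. The $2^t\times2^t$ matrix $(\alpha^z)_{\alpha,z}$ is a tensor power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, so it is invertible over $\F_3$.

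The next lemma embeds a prescribed piece of the cube in $\rho$. Its character sum follows the treatment of additive bases by Alon, Linial and Meshulam~\cite{ALM91}.

\begin{lemma}
\label{lem:embed}
Let $\Omega\subseteq\{0,1\}^t$ have size $k\ge1$, and suppose that $m\ge12tk$. With probability at least $1-3e^{-m/(6k)}$ there are orthonormal vectors $u_z$, $z\in\{0,1\}^t$, such that
\[
\rho(g_i)\,u_z=u_{z^{(i)}} \qquad\text{for all } z\in\Omega \text{ and } i\le t.
\]
\end{lemma}

\begin{proof}
Call $x\in\{\pm1\}^m$ \emph{flat} if $v_i\cdot(a^zx)=0$ in $\F_3$ for all $i\le t$ and $z\in\Omega$. If $x$ is flat and the homomorphism $z\mapsto a^z$ is injective, then $u_z=\chi^ze_{a^zx}$ has the required properties by~\eqref{eq:action}. Injectivity fails with probability at most $2^{t-m}\le e^{-m/(6k)}$. It remains to find a flat $x$.

The vectors $c_j=(v_{ij}\alpha_j^z)_{i\le t,\,z\in\Omega}\in\F_3^{tk}$ are independent and identically distributed, and $x$ is flat exactly when $\sum_jx_jc_j=0$. By Fourier inversion, the fraction of $x$ that are flat is
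\[
3^{-tk}\sum_{\xi\in\F_3^{tk}}\prod_{j=1}^m\cos\frac{2\pi\,\xi\cdot c_j}{3}\ \ge\ 3^{-tk}(1-R),
\qquad\text{where } R=\sum_{\xi\ne0}2^{-|\{j\,:\,\xi\cdot c_j\ne0\}|}.
\]
So the probability that no $x$ is flat is at most $\Exp R$.

Define $F_\xi:\{\pm1\}^t\to\F_3^t$ by $F_\xi(\alpha)_i=\sum_{z\in\Omega}\xi_{iz}\alpha^z$, and let $\delta_\xi$ be the fraction of points at which $F_\xi$ is nonzero. Since $\xi\cdot c_j=\sum_iv_{ij}F_\xi(\alpha_j)_i$, we have $\Pr[\xi\cdot c_j\ne0]=2\delta_\xi/3$. Hence
\[
\Exp R=\sum_{\xi\ne0}(1-\delta_\xi/3)^m\le\sum_{\xi\ne0}e^{-m\delta_\xi/3}.
\]

The columns of $(\alpha^z)$ indexed by $\Omega$ are linearly independent, so there is a set $I$ of $k$ rows on which they form an invertible matrix. The same holds for every translate $\gamma I$ with $\gamma\in\{\pm1\}^t$, since translation only changes the signs of columns. Thus $\xi\mapsto F_\xi|_{\gamma I}$ is a linear bijection onto $(\F_3^t)^{\gamma I}$. Let $w_\gamma(\xi)$ be the number of points of $\gamma I$ at which $F_\xi$ is nonzero. For uniform $\gamma$ we have $\delta_\xi=\Exp_\gamma w_\gamma(\xi)/k$, so Jensen's inequality gives
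\[
\Exp R\le\Exp_\gamma\sum_{\xi\ne0}e^{-m\,w_\gamma(\xi)/(3k)}=\left(1+(3^t-1)e^{-m/(3k)}\right)^k-1.
\]
Finally, $k\,3^te^{-m/(3k)}\le6^te^{-2t}e^{-m/(6k)}\le e^{-m/(6k)}$, and $e^s-1\le2s$ for $0\le s\le1$. Therefore $\Exp R\le2e^{-m/(6k)}$.
\end{proof}

When $\Omega$ is a Hamming ball we use the usual radial test vector; compare~\cite{FT05}.

\begin{lemma}
\label{lem:ball}
Let $0\le r\le t/2$ be an integer. If the conclusion of Lemma~\ref{lem:embed} holds for $\Omega=\{z:|z|\le r\}$, then
\[
\Bigl\|\sum_i\rho(g_i)\Bigr\|_{\rm op}\ge2\sqrt{r(t-r)}-4\sqrt t.
\]
\end{lemma}

\begin{proof}
We may assume that $r\ge1$. Let $A=\sum_i\rho(g_i)$ and $\psi_j=\binom tj^{-1/2}\sum_{|z|=j}u_z$ for $0\le j\le r$. Counting edges between consecutive levels of the cube gives
\[
\inner{\psi_{j-1}}{A\psi_j}=\inner{\psi_j}{A\psi_{j-1}}=\sqrt{j(t-j+1)},
\]
and all other $\inner{\psi_{j'}}{A\psi_j}$ vanish. With $\ell=\lfloor\sqrt r\rfloor$, the unit vector $\psi=(\ell+1)^{-1/2}\sum_{j=r-\ell}^r\psi_j$ therefore satisfies
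\[
\inner{\psi}{A\psi}\ge\frac{2\ell}{\ell+1}\sqrt{(r-\ell)(t-r)}\ge2\left(1-\frac1{\sqrt r}\right)^2\sqrt{r(t-r)}\ge2\sqrt{r(t-r)}-4\sqrt t. \qedhere
\]
\end{proof}

All the ingredients are now in place.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Proposition~\ref{prop:upper} applied to the matrix~\eqref{eq:dilation}.

For (b), Lemma~\ref{lem:psi} gives $\Psi((2\ln t)/t)\le6/\sqrt t$. The claim is therefore trivial if $m\le t^2$, and it is also trivial if $t<12$. Otherwise put $y=\ln(m/t^2)/t$, choose $p\in(0,1/2]$ with $h(p)=\min(y,\ln2)$, and let $r=\lfloor pt\rfloor$. The Hamming ball of radius $r$ has size $k\le e^{th(p)}\le m/t^2$, so $m\ge12tk$. By Lemmas~\ref{lem:embed} and~\ref{lem:ball}, with probability at least $1-3e^{-t^2/6}$,
\[
\Bigl\|\sum_i\rho(g_i)\Bigr\|_{\rm op}\ge2\bigl(\sqrt{pt}-1\bigr)\sqrt{t-pt}-4\sqrt t\ge t\,\Psi(y)-6\sqrt t\ge t\,\Psi\left(\frac{\ln m}t\right)-12\sqrt t,
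\]
where the last step uses subadditivity. Since $3e^{-t^2/6}\le1/\sqrt t$ for $t\ge12$, part (b) follows.

For the first half of (c), apply Lemma~\ref{lem:embed} with $\Omega=\{0,1\}^t$. The vector $\sum_zu_z$ is then fixed by every $\rho(g_i)$.

For the second half, suppose that $\psi=\sum_x\psi(x)e_x$ is a common fixed vector, and choose $x$ with $\psi(x)\ne0$. By~\eqref{eq:action}, we can write $\psi(a^zx)/\psi(x)=\pm\omega^{F(z)}$ for a unique function $F:\{0,1\}^t\to\F_3$, and
\[
F(z^{(i)})-F(z)=\sum_{j=1}^mv_{ij}x_j\alpha_j^z \qquad\text{for all } i \text{ and } z.
\]
Expand $F$ in the basis of functions $z\mapsto\alpha^z$, let $c\in\F_3$ be the coefficient of $\alpha_1^z$, and let $J=\{j\le m:\alpha_j=\alpha_1\}$. Comparing the coefficients of $\alpha_1^z$ gives
\[
\sum_{j\in J}v_{ij}x_j=c\,(a_{i1}-1) \qquad\text{for all } i\le t.
\]
Condition on the $a_{ij}$. For each choice of $c$ and $(x_j)_{j\in J}$, these $t$ equations hold with probability $3^{-t}$. Since $|J|-1$ is binomial with parameters $m-1$ and $2^{-t}$, a common fixed vector exists with probability at most
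\[
3^{1-t}\,\Exp2^{|J|}=6\cdot3^{-t}(1+2^{-t})^{m-1}\le6\cdot3^{-t}e^{m/2^t}.
\]
When $m\le t\,2^t$, this is at most $6(e/3)^t$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALM91}
N.~Alon, N.~Linial, and R.~Meshulam.
Additive bases of vector spaces over prime fields.
\emph{J. Combin. Theory Ser. A}, 57:203--210, 1991.

\bibitem{AR94}
N.~Alon and Y.~Roichman.
Random Cayley graphs and expanders.
\emph{Random Structures Algorithms}, 5:271--284, 1994.

\bibitem{BG08}
J.~Bourgain and A.~Gamburd.
Uniform expansion bounds for Cayley graphs of $\mathsf{SL}_2(\F_p)$.
\emph{Ann. of Math.}, 167:625--642, 2008.

\bibitem{BvH24}
T.~Brailovskaya and R.~van Handel.
Universality and sharp matrix concentration inequalities.
\emph{Geom. Funct. Anal.}, 34, 2024. arXiv:2201.05142.

\bibitem{FT05}
J.~Friedman and J.-P. Tillich.
Generalized Alon--Boppana theorems and error-correcting codes.
\emph{SIAM J. Discrete Math.}, 19:700--718, 2005.

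\bibitem{G08}
W.~T. Gowers.
Quasirandom groups.
\emph{Combin. Probab. Comput.}, 17:363--387, 2008.

\bibitem{LR04}
Z.~Landau and A.~Russell.
Random Cayley graphs are expanders: a simple proof of the Alon--Roichman theorem.
\emph{Electron. J. Combin.}, 11:R62, 2004.

\bibitem{LS04}
P.-S. Loh and L.~J. Schulman.
Improved expansion of random Cayley graphs.
\emph{Discrete Math. Theor. Comput. Sci.}, 6:523--528, 2004.

\bibitem{LMR15}
S.~Lovett, C.~Moore, and A.~Russell.
Group representations that resist random sampling.
\emph{Random Structures Algorithms}, 47:605--614, 2015.

\bibitem{MR10}
C.~Moore and A.~Russell.
Regarding a representation-theoretic conjecture of Wigderson.
arXiv:1009.4136, 2010.

\bibitem{S08}
A.~Samorodnitsky.
A modified logarithmic Sobolev inequality for the Hamming cube and some applications.
arXiv:0807.1679, 2008.

\bibitem{Z17}
Y.~Zhao.
Group representations that resist worst-case sampling.
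arXiv:1705.04675, 2017.

\end{thebibliography}

\end{document}
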